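\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of Strong Duality for\\ Length Optimization in Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Length optimization in conformal prediction seeks the shortest prediction sets that threshold a given score and have exact coverage under a class of covariate shifts. Kiyani, Pappas and Hassani showed that this nonconvex problem has no duality gap. Their proof uses covering nets, concentration inequalities and a correction of the remaining coverage error, and the other known route uses Lyapunov's convexity theorem. In this paper, we give a one-page proof that needs none of these tools. To mix two thresholds, we place the covariates on a circle and switch thresholds on an arc. Every position of the arc gives exactly the required coverage, and some position gives at most the average length. Strong duality then follows from a supporting hyperplane in finite dimensions. The proof also produces the optimal multiplier, and it does not use continuity of the score distribution.
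\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a covariate and a label with joint distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, and let $S(x,y)$ be a conformity score. A threshold $h:\mathcal X\to\R$ defines the prediction sets
\[
C_h^S(x)=\{y\in\mathcal Y\mid S(x,y)\le h(x)\}.
\]
One would like these sets to be short on average and to contain $Y$ with probability exactly $1-\alpha$, either marginally, within given groups, or under a given class of covariate shifts \cite{gibbs}.

Kiyani, Pappas and Hassani \cite{kph} replace this constrained problem by a minimax problem, on which they build their algorithm CPL. Their main theorem \cite[Section 3.3]{kph} says that nothing is lost in this replacement when $h$ ranges over all measurable functions. The obstacle to proving it is that averaging two thresholds averages neither their coverage nor their length. Choosing between them with a coin does both, but the outcome is no longer a function of $x$. This leads to the question: \emph{Can the coin be removed in a single step, with no error in coverage and no increase in length?}

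It can, and a toy case shows how.

\medskip
\noindent\textbf{Example.} Let $X$ be uniform on a circle of circumference one. Suppose that $h_0$ has conditional coverage $0.8$ at every $x$, and that $h_1$ has conditional coverage $0.95$. Call their average lengths $L_0$ and $L_1$. Use $h_1$ on an arc of length $2/3$ and $h_0$ elsewhere, and observe two things. (i) Wherever the arc lies, the marginal coverage is exactly $0.9$. (ii) As the arc makes one turn, each $x$ spends two thirds of the time inside it. Hence some position has average length at most $\frac13L_0+\frac23L_1$, however irregularly the lengths depend on $x$.

\medskip
\noindent\textbf{Contributions.} We show that a probability integral transform turns the general case into this example (Lemma~\ref{lem:mix}). The optimal length is therefore a convex function of the coverage target, and a subgradient of that function gives the theorem of \cite{kph} (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:proofs}. Beyond basic integration, it uses only the supporting hyperplane theorem in finite dimensions.

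The proof makes no use of the continuity of $\mathcal D_{S|X}$ assumed in \cite{kph}. The finiteness of lengths, which is tacit there, is written out here as condition \eqref{eq:finite}. Appendix~\ref{app:remarks} shows that the theorem cannot hold at all levels $\alpha$ without it.

\medskip
\noindent\textbf{Further Related Work.} We compare the argument with earlier ones and record where its ingredients come from.

\smallskip
\noindent\textbf{The original proof.} The proof in \cite{kph} first establishes duality for finite mixtures of thresholds. It then derandomizes a mixture on each level set of the basis of shifts. This involves truncating the space, building fine nets, assigning thresholds to cells independently, applying Hoeffding's inequality, and repairing the error by a subset selection lemma and the intermediate value theorem. We keep the idea of working on level sets of the basis. The other steps disappear, because a rotation leaves no error to repair.

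\smallskip
\noindent\textbf{Duality through Lyapunov's theorem.} The range of a finite-dimensional atomless vector measure is convex \cite{lyapunov}. This is the classical way to remove randomization \cite{dww} and to obtain multipliers for nonconvex integral problems \cite{aumann}, and it remains the standard tool in constrained learning \cite{chamon,kalogerias,rahimi}. The closest work is that of Barthakur and Chamon \cite[Appendix B.2]{barthakur}, who allow equality constraints. The shortest earlier route to Theorem~\ref{thm:main} that we know is to specialize this argument, and our passage from convexity to duality is the same standard one. That route leaves the derandomization inside Lyapunov's theorem, whose usual proofs need weak-$*$ compactness and the Krein--Milman theorem \cite{lindenstrauss}, or repeated bisection and induction on the dimension \cite{halmos}. Lemma~\ref{lem:mix} replaces it by an explicit formula, with no compactness, iteration or induction. This is possible because coverage is a single scalar constraint on each level set, and length needs only an inequality.

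\smallskip
\noindent\textbf{A single coverage constraint.} Related nonconvex problems with one marginal constraint arise in decision making \cite{kprh,wang}. Wang and Dobriban \cite{wang}, for instance, describe a solution that splices two pointwise optimizers of the Lagrangian. We do not need pointwise optimizers to exist.

\smallskip
\noindent\textbf{Systematic sampling.} The rotation is a continuous form of Madow's systematic sampling \cite{madow}, in which one uniform shift gives a fixed sample size together with prescribed inclusion probabilities. Sliding windows of constant measure are also familiar from fair division \cite{austin}. Our contribution is the observation that this device suffices for the duality theorem.

\section{Problem Formulation}

\subsection{Preliminaries on coverage and length}

Fix $\alpha\in(0,1)$. Let $\mathcal X$ be a Borel subset of $\R^p$, and let $\len$ be a $\sigma$-finite measure on $\mathcal Y$, such as Lebesgue measure in regression or counting measure in classification. The score $S:\mathcal X\times\mathcal Y\to\R$ is measurable, and $\mathcal H$ is the class of all measurable $h:\mathcal X\to\R$.

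\medskip
\noindent\textbf{Conditional Coverage.} The class of covariate shifts is $\mathcal F=\{f_\beta=\langle\beta,\Phi(\cdot)\rangle\mid\beta\in\R^d\}$. We require of the basis $\Phi:\mathcal X\to\R^d$ that $\E\|\Phi(X)\|<\infty$, which includes every bounded basis. Write
\[
I_h=\1[S(X,Y)\le h(X)],\qquad G(h)=\E\big[\Phi(X)\{I_h-(1-\alpha)\}\big]\in\R^d .
\]
A threshold $h$ is \emph{conditionally valid} if $\E[f(X)\{I_h-(1-\alpha)\}]=0$ for all $f\in\mathcal F$, that is, if $G(h)=0$.

\medskip
\noindent\textbf{Length.} Write $\ell_h(x)=\len(C_h^S(x))$ and $L(h)=\E\,\ell_h(X)\in[0,\infty]$. In \cite{kph}, lengths and optimal values are handled as real numbers. We use this convention only in the following weak form:
\begin{equation}\label{eq:finite}
\text{there are }k_1,k_2,\ldots\in\mathcal H\text{ with }L(k_n)<\infty\text{ and }\Pr\big(Y\in C^S_{k_n}(X)\big)\to1 .
\end{equation}
For a finite label set, or for a residual score $|y-\mu(x)|$, take $k_n\equiv n$. In general, \eqref{eq:finite} holds as soon as the optimal length under marginal coverage is finite at every level $\alpha$.

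\subsection{Problem Statement}

Following \cite{kph}, let
\[
g_\alpha(f_\beta,h)=\E\big[f_\beta(X)\{I_h-(1-\alpha)\}\big]-\E\,\len(C_h^S(X))=\langle\beta,G(h)\rangle-L(h).
\]
We compare the following two problems, under the names they have there.

\begin{mdframed}
\textbf{Relaxed Primary Problem:}
\[
L^*=\inf\{L(h)\mid h\in\mathcal H,\ G(h)=0\}.
\]
\end{mdframed}

\begin{mdframed}
\textbf{Relaxed Minimax Problem:}
\[
\OPT=\inf_{f\in\mathcal F}\ \sup_{h\in\mathcal H}\ g_\alpha(f,h).
\]
\end{mdframed}

Since $g_\alpha$ is minus the Lagrangian, strong duality is the identity $L^*=-\OPT$.

\section{Minimax Duality}\label{sec:duality}

This section states the mixing lemma and then the duality theorem. Both are proved in Appendix~\ref{app:proofs}.

\subsection{Mixing Two Thresholds: A Sampling Perspective}

We make the same assumption on the basis as \cite{kph}. It covers marginal and group-conditional coverage, where the coordinates of $\Phi$ are indicators.

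\begin{assumption}\label{ass:countable}
Each coordinate of $\Phi$, and hence $\Phi$ itself, has countable range.
\end{assumption}

\begin{lemma}[Mixing]\label{lem:mix}
Suppose that $\mathcal D_X$ has no point masses and that Assumption~\ref{ass:countable} holds. For all $h_0,h_1\in\mathcal H$ and $\theta\in(0,1)$, there is $h\in\mathcal H$ with
\[
G(h)=(1-\theta)G(h_0)+\theta G(h_1),\qquad L(h)\le(1-\theta)L(h_0)+\theta L(h_1).
\]
\end{lemma}

In words, a single deterministic threshold does at least as well as a coin toss between $h_0$ and $h_1$. Switching from $h_0$ to $h_1$ affects coverage only when exactly one of them covers the label. We therefore lay the covariates around the circle according to their distribution given this disagreement.

\subsection{Strong Duality for the Relaxed Minimax Problem}

\begin{theorem}\label{thm:main}
Suppose that $\mathcal D_X$ has no point masses, that Assumption~\ref{ass:countable} holds, and that lengths are finite in the sense of \eqref{eq:finite}. Then $L^*<\infty$, the outer infimum of the Relaxed Minimax Problem is attained, and
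\[
\OPT=\min_{f\in\mathcal F}\,\sup_{h\in\mathcal H}\,g_\alpha(f,h)=\sup_{h\in\mathcal H}\,\inf_{f\in\mathcal F}\,g_\alpha(f,h)=-L^* .
\]
Let $f^*$ be any outer minimizer. If $h^*$ solves the Relaxed Primary Problem, then $(f^*,h^*)$ is a saddle point of $g_\alpha$, and so solves the Relaxed Minimax Problem. Whether or not such a solution exists, for each $\varepsilon>0$ there is $h^*\in\mathcal H$ such that

\smallskip
(i) $|g_\alpha(f^*,h^*)-\OPT|\le\varepsilon$;

(ii) $\E\big[f(X)\{\1[Y\in C^S_{h^*}(X)]-(1-\alpha)\}\big]=0$ for all $f\in\mathcal F$;

(iii) $\E\,\len(C^S_{h^*}(X))\le L^*+\varepsilon$.
\end{theorem}

The proof identifies an optimal shift with the price of coverage. Its coefficient vector is a subgradient, at $z=0$, of the least length achievable under the constraint $G(h)=z$.

\section{Conclusion and Discussion}

Strong duality for length optimization comes from one symmetry. The event $\{(u+s)\bmod1<\theta\}$ has probability $\theta$ when $u$ is uniform and $s$ is fixed, and also when $s$ is uniform and $u$ is fixed. The first fact controls coverage and the second controls length.

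The rotation relies on Assumption~\ref{ass:countable}. When the score distribution is continuous, a second short argument removes that assumption (Appendix~\ref{app:general}). Both arguments concern the population problem and need a class $\mathcal H$ in which thresholds can be spliced. They do not address parametric classes or the finite-sample behavior of CPL.

\begin{thebibliography}{99}

\bibitem{gibbs} I.~Gibbs, J.~J.~Cherian and E.~J.~Cand\`es. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.

\bibitem{kph} S.~Kiyani, G.~Pappas and H.~Hassani. Length optimization in conformal prediction. \emph{NeurIPS}, 2024. arXiv:2406.18814.

\bibitem{lyapunov} A.~Liapounoff. Sur les fonctions-vecteurs compl\`etement additives. \emph{Bull. Acad. Sci. URSS S\'er. Math.}, 4:465--478, 1940.

\bibitem{dww} A.~Dvoretzky, A.~Wald and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.}, 22:1--21, 1951.

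\bibitem{aumann} R.~J.~Aumann and M.~Perles. A variational problem arising in economics. \emph{J. Math. Anal. Appl.}, 11:488--503, 1965.

\bibitem{chamon} L.~F.~O.~Chamon, S.~Paternain, M.~Calvo-Fullana and A.~Ribeiro. Constrained learning with non-convex losses. arXiv:2103.05134, 2021.

\bibitem{kalogerias} D.~Kalogerias and S.~Pougkakiotis. Strong duality in risk-constrained nonconvex functional programming. arXiv:2206.11948, 2022.

\bibitem{rahimi} H.~Rahimi, S.~Pougkakiotis and D.~Kalogerias. Constrained learning with universally learnable concept classes. arXiv:2608.08414, 2026.

\bibitem{barthakur} A.~Barthakur and L.~F.~O.~Chamon. Learning with statistical equality constraints. \emph{NeurIPS}, 2025. arXiv:2511.14320.

\bibitem{lindenstrauss} J.~Lindenstrauss. A short proof of Liapounoff's convexity theorem. \emph{J. Math. Mech.}, 15:971--972, 1966.

\bibitem{halmos} P.~R.~Halmos. The range of a vector measure. \emph{Bull. Amer. Math. Soc.}, 54:416--421, 1948.

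\bibitem{kprh} S.~Kiyani, G.~Pappas, A.~Roth and H.~Hassani. Decision theoretic foundations for conformal prediction: Optimal uncertainty quantification for risk-averse agents. arXiv:2502.02561, 2025.

\bibitem{wang} T.~Wang and E.~Dobriban. Optimal decision-making based on prediction sets. arXiv:2602.00989, 2026.

\bibitem{madow} W.~G.~Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 20:333--354, 1949.

\bibitem{austin} A.~K.~Austin. Sharing a cake. \emph{Math. Gazette}, 66:212--215, 1982.

\bibitem{rockafellar} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{aubin} J.-P.~Aubin and I.~Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.}, 1:225--245, 1976.

\bibitem{udell} M.~Udell and S.~Boyd. Bounding duality gap for separable problems with linear constraints. \emph{Comput. Optim. Appl.}, 64:355--378, 2016.

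\end{thebibliography}

\appendix

\section{Outline}
\begin{itemize}
\item Appendix~\ref{app:remarks} explains the role of the finiteness condition \eqref{eq:finite}.
\item Appendix~\ref{app:proofs} proves Lemma~\ref{lem:mix} and Theorem~\ref{thm:main}. It does not depend on the other appendices.
\item Appendix~\ref{app:general} gives a supplementary theorem without Assumption~\ref{ass:countable}.
\end{itemize}

\section{Further Remarks}\label{app:remarks}

\begin{remark}[When \eqref{eq:finite} is automatic]
Suppose that each set $\{y\mid S(x,y)\le t\}$ has finite length. Then \eqref{eq:finite} holds unless $g_\alpha\equiv-\infty$. Indeed, take $h_0$ with $L(h_0)<\infty$, and let $\ell_n$ be the length function of the constant threshold $n$. Choose $K_n$ with $\Pr(\ell_n(X)>K_n)\le1/n$. Set $k_n=n$ where $\ell_n\le K_n$, and $k_n=h_0$ elsewhere. Then $L(k_n)\le K_n+L(h_0)$, and the coverage of $k_n$ is at least $\Pr(S(X,Y)\le n)-1/n\to1$.
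\end{remark}

\begin{remark}[The theorem presupposes \eqref{eq:finite}]
Suppose that \eqref{eq:finite} fails. Then there is $\rho<1$ such that every $h$ with $L(h)<\infty$ has marginal coverage at most $\rho$. Take $\Phi\equiv1$ and $1-\alpha>\rho$. For every $c>0$ we have $\sup_hg_\alpha(c,h)\le-c(1-\alpha-\rho)$. Hence $\OPT=-\infty$, and statement (i) cannot hold. So \eqref{eq:finite} excludes no pair $(\mathcal D,S)$ for which the theorem of \cite{kph} holds at all levels $\alpha$.
\end{remark}

\begin{remark}[A gap without \eqref{eq:finite}]
It is not enough to assume $L^*<\infty$ at one level. Let $X,Y$ be independent and uniform on $[0,1]$, with $\mathcal Y=\R$, $\Phi\equiv1$ and $\alpha=\frac12$. Let $S(x,y)$ equal $y$ on $[0,1]$, equal $\frac12$ on $(1,2]$, and equal $\frac12+\frac1{1+|y|}$ elsewhere. Both $\mathcal D_X$ and $\mathcal D_{S|X}$ are uniform. A threshold above $\frac12$ gives infinite length, so a valid $h$ with $L(h)<\infty$ equals $\frac12$ almost surely. Thus $L^*=\frac32$. For constants $t\in[0,\frac12)$, however, $g_\alpha(c,t)=c(t-\frac12)-t$. Letting $t\uparrow\frac12$ gives $\OPT\ge-\frac12>-L^*$.
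\end{remark}

\section{Proofs of Section \ref{sec:duality}}\label{app:proofs}

We use the supporting hyperplane theorem in two forms \cite[Section 11 and Theorem 23.4]{rockafellar}.
\begin{itemize}
\item[(a)] If $0$ is not an interior point of a nonempty convex set $Z\subseteq\R^d$, then some $\beta\ne0$ satisfies $\langle\beta,z\rangle\le0$ for all $z\in Z$.
\item[(b)] If $V:\R^d\to[0,\infty]$ is convex and finite near $0$, then some $\beta$ satisfies $V(z)\ge V(0)+\langle\beta,z\rangle$ for all $z$.
\end{itemize}
Fix a measurable $T:\mathcal X\to\R$ such that $T(X)$ has no point masses. The first coordinate works when $X$ has a density, and any Borel injection of $\R^p$ into $\R$ works in general.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:mix}:}
The function $W(x)=\operatorname{sign}(h_1(x)-h_0(x))\,\Phi(x)$ has countable range. For each of its values $w$, define the event
\[
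M_w=\{I_{h_0}\ne I_{h_1},\ W(X)=w\}.
\]
When the two indicators differ, it is the larger threshold that covers. Therefore
\begin{equation}\label{eq:diff}
\Phi(X)(I_{h_1}-I_{h_0})=\sum_w w\,\1[M_w].
\end{equation}
For $x$ with $W(x)=w$, put
\[
U(x)=\Pr\big(T(X)\le T(x)\mid M_w\big),
\]
or $U(x)=0$ if $\Pr(M_w)=0$. Conditioning on an event of positive probability creates no point masses. By the probability integral transform, $U(X)$ is thus uniform on $[0,1]$ given any such $M_w$.

For $s\in[0,1)$, let $h^s$ equal $h_1$ on the arc
\[
A_s=\{x\mid (U(x)+s)\bmod1<\theta\}
\]
and $h_0$ elsewhere. For every $s$ and $w$, uniformity gives $\Pr(M_w,\,X\in A_s)=\theta\Pr(M_w)$. By \eqref{eq:diff},
\[
G(h^s)-G(h_0)=\sum_w w\Pr(M_w,\,X\in A_s)=\theta\sum_w w\Pr(M_w)=\theta\big(G(h_1)-G(h_0)\big),
\]
where the sums converge absolutely because $\E\|\Phi(X)\|<\infty$. So every $h^s$ has the required coverage.

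For every $x$, the set of $s$ with $x\in A_s$ has measure $\theta$. By Tonelli's theorem,
\[
\int_0^1L(h^s)\,ds=(1-\theta)L(h_0)+\theta L(h_1).
\]
Take an $s$ for which $L(h^s)$ is at most this average. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Deleting a coordinate of $\Phi$ that is almost surely a linear combination of the others changes neither problem. We may therefore assume that $\E|f_\beta(X)|>0$ for all $\beta\ne0$. Define
\[
V(z)=\inf\{L(h)\mid h\in\mathcal H,\ G(h)=z\}\in[0,\infty],
\]
so that $V(0)=L^*$. By Lemma~\ref{lem:mix}, $V$ is convex. The set $Z=\{z\mid V(z)<\infty\}$ is then convex, and it is nonempty by \eqref{eq:finite}.

We claim that $0$ is an interior point of $Z$. Fix $\beta\ne0$ and write $f=f_\beta$. Let $h_n=k_n$ where $f>0$, and $h_n=\min(k_n,-n)$ elsewhere. Then $L(h_n)\le L(k_n)<\infty$, so $G(h_n)\in Z$. Also $I_{h_n}\to\1[f(X)>0]$ in probability, so dominated convergence gives
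\[
\langle\beta,G(h_n)\rangle\ \longrightarrow\ \alpha\,\E f^+(X)+(1-\alpha)\,\E f^-(X)>0 .
\]
The claim follows from (a). In particular, $L^*<\infty$.

By (b), there is $\beta^*$ such that $L(h)\ge V(G(h))\ge L^*+\langle\beta^*,G(h)\rangle$ for all $h$. This says that $g_\alpha(f_{\beta^*},h)\le-L^*$ for all $h$. On the other hand, $\inf_fg_\alpha(f,h)$ equals $-L(h)$ if $G(h)=0$, and $-\infty$ otherwise. Hence
\[
-L^*=\sup_h\inf_fg_\alpha(f,h)\le\inf_f\sup_hg_\alpha(f,h)\le\sup_hg_\alpha(f_{\beta^*},h)\le-L^* .
\]
This proves strong duality and shows that the outer infimum is attained.

Finally, let $f^*$ be any outer minimizer. By the definition of $L^*$, there is $h^*$ with $G(h^*)=0$ and $L^*\le L(h^*)\le L^*+\varepsilon$, which gives (ii) and (iii). Since $g_\alpha(f,h^*)=-L(h^*)$ for every $f$, statement (i) follows too. If $L(h^*)=L^*$, then $g_\alpha(f^*,h)\le\OPT=g_\alpha(f^*,h^*)=g_\alpha(f,h^*)$ for all $f$ and $h$, so $(f^*,h^*)$ is a saddle point. \qed

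\section{Strong Duality without Assumption \ref{ass:countable}}\label{app:general}

For a basis with uncountable range, the appendix of \cite{kph} proves a weaker theorem in which coverage holds only up to $\varepsilon$. Exact coverage holds under the same hypotheses. This can be deduced from Lyapunov's theorem, but it also has a short direct proof, by the vertex argument behind Shapley--Folkman bounds on duality gaps \cite{aubin,udell}.

\begin{theorem}\label{thm:general}
Theorem~\ref{thm:main} remains true if Assumption~\ref{ass:countable} is replaced by the assumption that $F(t\mid x)=\Pr(S(X,Y)\le t\mid X=x)$ is continuous in $t$ for almost every $x$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm:general}:}
Assumption~\ref{ass:countable} was used only to show that $V$ is convex. For that, it suffices to prove Lemma~\ref{lem:mix} when $L(h_0),L(h_1)<\infty$, with an arbitrarily small excess in length. After a change on a null set, $F(\cdot\mid x)$ is continuous for every $x$.

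Cut $\mathcal X$ at quantiles of $T(X)$ into cells $B_1,\dots,B_n$ of probability $1/n$. Put
\[
v_i=\E\big[\Phi(X)(I_{h_1}-I_{h_0})\1[X\in B_i]\big],\qquad b_i=\E\big[(\ell_{h_1}(X)-\ell_{h_0}(X))\1[X\in B_i]\big].
\]
The polytope $\{a\in[0,1]^n\mid\sum_ia_iv_i=\theta\sum_iv_i\}$ contains $(\theta,\dots,\theta)$, so it has a vertex $a$ with $\sum_ia_ib_i\le\theta\sum_ib_i$. At most $d$ coordinates of $a$ lie in $(0,1)$. Otherwise a linear dependence among the corresponding $v_i$ would let $a$ move in two opposite directions within the polytope. Let $B$ be the union of these fractional cells, so that $\Pr(X\in B)\le d/n$.

On a cell with $a_i\in\{0,1\}$, set $h=h_{a_i}$. On a fractional cell, let $h(x)$ be the least $t\ge\min(h_0(x),h_1(x))$ with
\[
F(t\mid x)\ge(1-a_i)F(h_0(x)\mid x)+a_iF(h_1(x)\mid x).
\]
This function is measurable, since $h(x)\le t$ exactly when $t$ satisfies these two inequalities. We have $h(x)\le\max(h_0(x),h_1(x))$, and by continuity the last display is an equality at $t=h(x)$. Consequently,
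\[
G(h)=G(h_0)+\sum_ia_iv_i=(1-\theta)G(h_0)+\theta G(h_1).
\]
Since $\ell_h\le\ell_{h_0}+\ell_{h_1}$ on $B$, we also get
\[
L(h)\le L(h_0)+\sum_ia_ib_i+r_n\le(1-\theta)L(h_0)+\theta L(h_1)+r_n,
\]
where $r_n=\E\big[(\ell_{h_0}(X)+\ell_{h_1}(X))\1[X\in B]\big]$. The function $\ell_{h_0}+\ell_{h_1}$ is integrable and $\Pr(X\in B)\le d/n$, so $r_n\to0$. \qed

\end{document}
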